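# How well can an arbitrary 0-1 matrix be clustered?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms of Jansson, Kowaluk, Lingas and Persson for multiplying 0-1 matrices are governed by the optimal radius of an $\ell$-center clustering of the rows in the Hamming metric. We ask how large this radius can be. For $n\times n$ matrices, we show that its maximum is
$$\frac n2-(1+o(1))\sqrt{\frac{n\ell}{2\pi}}$$
when $\ell\to\infty$ and $\ell=o(n)$. In this range, random matrices are asymptotically the hardest to cluster. The maximum is $n/2-\Theta(\sqrt{n\ell})$ for all $4\le\ell\le n$, but it is $n/2-O(1)$ for $\ell=2$. We settle the order for $\ell=3$ only when the number of columns exceeds the number of rows by a large constant factor.

The main tool is a Plotkin-type bound for list decoding that has both the optimal constant and linear code size. For fixed $\epsilon>0$ and large $m$, among any $O_\epsilon(m)$ binary words there are $m$ in a ball of relative radius $1/2-(1-\epsilon)/\sqrt{2\pi m}$. Our results concern the existence of centers, not the time needed to find them.

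## 1 Introduction

Similar rows of a 0-1 matrix can share most of the work in a matrix multiplication. Björklund and Lingas [4] organized this sharing along a spanning tree of the rows. Jansson, Kowaluk, Lingas and Persson [12] organize it around $\ell$ cluster centers.

Their parameter $\lambda(A,\ell,row)$ is the least radius for which $\ell$ Hamming balls, with arbitrary 0-1 centers, cover the rows of $A$. For $n\times n$ matrices, they approximate $AB$ within additive error $2\lambda(A,\ell,row)$ in $O(n^2\ell)$ time. An exact entry is then recovered by one correction for each coordinate in which the row differs from its center.

These guarantees are relative to $\lambda(A,\ell,row)$, as are those of the usual clustering algorithms [9,10]. They leave open an absolute question: *what radius do $\ell$ centers guarantee for every matrix, and which matrices are the worst?*

Two extreme cases are classical. For one center the question belongs to discrepancy theory, and Spencer's theorem [18] gives radius $n/2+O(\sqrt n)$. If every binary word occurs as a row, it is the covering radius problem [7]. Hamming centers with a prescribed threshold have also been studied in connection with voting [8]. We know of no earlier determination of the worst case for square matrices and several centers.

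The closest results concern a single ball that contains many of the given words. Let $\mu_m\sim\sqrt{2m/\pi}$ be the expected absolute value of a sum of $m$ random signs. Blinovsky [5] showed that, for fixed $m$, every sufficiently large binary code has $m$ words in a ball of relative radius slightly above $1/2-\mu_m/(2m)$, and that this threshold is optimal. Alon, Bukh and Polyanskiy [2] and Resch, Yuan and Zhang [17] studied the required code size as the radius approaches the threshold, again for fixed $m$. Guruswami and Vadhan [11] gave a simpler proof for radius $1/2-\Omega(1/\sqrt m)$ and codes above a size depending only on $m$.

In our problem a cluster has about $m=n/\ell$ rows, and $\ell$ may grow arbitrarily slowly. We therefore need the optimal constant already for codes of size $O(m)$. To our knowledge, no such bound was available.

### 1.1 Our contributions

Define the guaranteed gain over half the row length by
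$$\Delta(p,q,\ell)=\frac q2-\max_{A\in\{0,1\}^{p\times q}}\lambda(A,\ell,row).$$
Statements about columns follow by transposition. We obtain the following results.

1. If $\ell\to\infty$ and $\ell=o(n)$, then $\Delta(n,n,\ell)=(1+o(1))\sqrt{n\ell/(2\pi)}$. A random matrix attains this value with probability $1-o(1)$ (Theorem 3).
2. For all $4\le\ell\le n$, we have $\Delta(n,n,\ell)=\Theta(\sqrt{n\ell})$, whereas $0\le\Delta(n,n,2)\le 3/2$. Three centers gain $\Theta(q/\sqrt p)$ if $p\ge 3$ and $q/p$ exceeds an absolute constant (Lemma 2 and Theorem 1).
3. For each $\epsilon\in(0,1)$ there is $K$ such that, for $m\ge K$, any $Km$ binary words of equal length include $m$ in a ball of relative radius $1/2-(1-\epsilon)/\sqrt{2\pi m}$. The constant $1/\sqrt{2\pi}$ is optimal (Theorem 2).

Theorems 1 and 3 also treat rectangular matrices. In the setting of [12], these results give the worst-case number of corrections in a query when the centers are chosen optimally. They do not yield an asymptotically faster multiplication algorithm.

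### 1.2 Techniques

A natural center is the majority vote of randomly sampled rows, an idea used in [5,11]. It achieves the desired distance *on average* over the sample. The difficulty is that correlations between rows can make the individual distances uneven.

We resolve this by a spectral dichotomy. If a noticeable part of the rows lies in a subspace of dimension $O(m)$, a Gaussian vector in that subspace gives a center that does better than required. The use of Gaussian tails here is in the spirit of [13]. Otherwise, we project the subspace away and take a smoothed, shifted majority vote. A leave-one-out expansion then shows that almost every sampled row gets the required gain.

A few rows remain after repeated use of such centers. We cover them using an auxiliary variant of Ball's complex plank theorem [3], proved by maximizing a product of linear forms as in [16]. Fractional centers are rounded by Spencer's theorem.

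### 1.3 Article organization

Section 2 fixes notation and lists the known facts that we use. Section 3 exhibits matrices that are hard to cluster. Section 4 determines the order of the gain. Section 5 proves the bound for a single ball, and Section 6 derives the leading constant. Open problems are collected in Section 7.

## 2 Preliminaries

We replace the symbols $0,1$ by $-1,1$, so that rows and centers become *sign vectors*. Rows may repeat and are counted with multiplicity. For $u,v\in\mathbb C^q$, we use the normalized bilinear form and norm
$$\langle u,v\rangle=\frac1q\sum_k u_kv_k,\qquad \|u\|^2=\frac1q\sum_k|u_k|^2 .$$
Products of vectors, and functions applied to vectors, are taken coordinatewise. The letter $Z$ denotes a standard Gaussian variable.

A vector $y\in[-1,1]^q$ *serves* a row $a$ *at level* $\theta$ if $\langle a,y\rangle\ge\theta$. A set of vectors serves a row if one of its members does. For sign vectors,
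$$\mathrm{ham}(a,x)=\frac q2\,(1-\langle a,x\rangle),$$
so level $\theta$ corresponds to gain $\theta q/2$.

**Fact 1** [15,18]. *There is a constant $C_0\ge1$ such that, for any sign vectors $a_1,\dots,a_m$ of length $q$ and any $y\in[-1,1]^q$, some sign vector $x$ satisfies $|\langle a_i,x-y\rangle|\le C_0\sqrt m/q$ for all $i$.*

**Fact 2** (see [6]). *Let $F$ be a square-integrable function of independent random variables $X_1,\dots,X_N$.*

*(a) If changing one variable changes $F$ by at most $2$, then $\Pr[F\ge \mathbb EF+t]\le e^{-t^2/(2N)}$ for $t\ge0$.*

*(b) (Efron–Stein) If $G_j$ is a function of the variables other than $X_j$, then $\operatorname{Var}F\le\sum_j\mathbb E(F-G_j)^2$.*

*(c) If the variables are standard Gaussian and $F$ is $L$-Lipschitz, then $\operatorname{Var}F\le L^2$.*

**Fact 3** (Lindeberg's replacement bound). *Let $X=m^{-1/2}\sum_j\xi_j$, where the at most $m$ variables $\xi_j$ are independent, with mean $0$, variance at most $1$ and $|\xi_j|\le2$. Put $\sigma^2=\operatorname{Var}X$. For every smooth $f$,*
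$$|\mathbb Ef(X)-\mathbb Ef(\sigma Z)|\le \sup|f'''|/\sqrt m .$$

Indeed, by Taylor's formula, replacing one $\xi_j$ by a Gaussian of the same variance costs at most $(2+\mathbb E|Z|^3)\sup|f'''|/(6m^{3/2})$.

## 3 Matrices that are hard to cluster

**Lemma 1.** *Let $1\le m\le p$. For a uniformly random $p\times q$ matrix, with probability at least $1-e^{-m}$, every ball containing $m$ rows has radius at least*
$$\frac q2-\frac{q\mu_m}{2m}-\sqrt{q\ln(ep/m)} .$$

*Proof.* For a set $S$ of $m$ row indices, let $F_S=\sum_k|\sum_{i\in S}a_{ik}|$. Its mean is $q\mu_m$. By Fact 2(a), it exceeds the mean by $2m\sqrt{q\ln(ep/m)}$ with probability at most $(ep/m)^{-2m}$. There are at most $(ep/m)^m$ sets $S$, so with probability at least $1-e^{-m}$ this happens for none of them.

If a ball with center $x$ and radius $r$ contains the rows in $S$, then
$$m(q-2r)\le\sum_kx_k\sum_{i\in S}a_{ik}\le F_S .$$
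The bound on $r$ follows. ∎

In any $\ell$-center clustering, some cluster has at least $m=\lceil p/\ell\rceil$ rows. Hence, for $\ell\le p$ and this $m$,
$$\Delta(p,q,\ell)\le\frac{q\mu_m}{2m}+\sqrt{q\ln(e\ell)} .\tag{1}$$

For two centers there are much harder matrices. They come from the sequence of prefix flips used for balanced codes [1,14].

**Lemma 2.** *For $p\ge2$, we have $0\le\Delta(p,q,2)\le\frac12\lceil q/\lfloor p/2\rfloor\rceil$.*

*Proof.* Two opposite centers give radius at most $q/2$.

For the other bound, put $h=\lfloor p/2\rfloor$ and $s=\lceil q/h\rceil$. Let $u_j$ equal $1$ on the first $\min\{js,q\}$ coordinates and $-1$ elsewhere, so that $u_h=-u_0$. Take the rows $\pm u_0,\dots,\pm u_{h-1}$, repeating one if $p$ is odd.

Suppose that two balls of radius $r<q/2$ cover these rows. Each ball then contains exactly one row of each opposite pair. The ball containing $u_0$ misses $u_h$. For some $j$, it therefore contains both $u_j$ and $-u_{j+1}$. Thus $2r\ge q-s$. ∎

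## 4 The order of the gain

We start with the auxiliary plank lemma.

**Lemma 3.** *For any sign vectors $a_1,\dots,a_m$ of length $q$, there is $z\in\mathbb C^q$ with all $|z_k|\le1$ and $|\langle a_i,z\rangle|\ge1/(22\sqrt m)$ for all $i$.*

*Proof.* Let $\beta(\zeta)=-\ln(1-|\zeta|^2)$. On the open polydisc $\{z:\max_k|z_k|<1\}$, define
$$\Phi(z)=\sum_{i=1}^m\ln|\langle a_i,z\rangle|-\frac{3m}q\sum_k\beta(z_k).$$
The function $e^\Phi$ extends continuously by zero to the boundary and is not identically zero. Hence $\Phi$ has a finite maximum at an interior point $z$.

Differentiating $\Phi(tz)$ at $t=1$ gives
$$\sum_k\frac{|z_k|^2}{1-|z_k|^2}=\frac q6 .$$
A coordinate with $|z_k|>1/2$ contributes more than $1/3$. So the set $J=\{k:|z_k|\le1/2\}$ has at least $q/2$ elements.

Fix $i$. Let $h$ equal $a_i$ on $J$ and zero elsewhere, so that $\langle a_i,h\rangle\ge1/2$. We average $\Phi(z+\tau h)$ over the circle $|\tau|=r$, where $r=1/(4\sqrt m)$.

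By Jensen's formula, the average of $\ln|\langle a_j,z+\tau h\rangle|$ is
$$\ln\max\{|\langle a_j,z\rangle|,\ r|\langle a_j,h\rangle|\}.$$
Thus none of these terms decreases, and the $i$-th becomes at least $\ln(r/2)$.

The Laplacian of $\beta$ is $4/(1-|\zeta|^2)^2$, which is below $21$ for $|\zeta|\le3/4$. Hence, for $k\in J$, the average of $\beta(z_k+\tau h_k)$ is at most $\beta(z_k)+21r^2/4$. The total loss from these terms is at most $63mr^2/4<1$.

Since $z$ is a maximizer, $\ln(r/2)-\ln|\langle a_i,z\rangle|\le1$. Therefore $|\langle a_i,z\rangle|\ge r/(2e)>1/(22\sqrt m)$. ∎

From now on, put $C_1=88C_0$ and $\eta=1/(8C_1)$.

**Lemma 4.** *Consider $m$ rows of length $q$.*

*(a) If $q\ge C_1m$, three sign vectors serve all rows at level $1/(88\sqrt m)$.*

*(b) If $q\ge m$, four sign vectors serve all rows at level $\eta/\sqrt q$.*

*Proof.* (a) Take $z$ from Lemma 3. Every complex number can be multiplied by a cube root of unity so that its real part becomes at least half its modulus. Hence the three vectors $\operatorname{Re}(\omega z)$ with $\omega^3=1$ serve all rows at level $1/(44\sqrt m)$. Rounding them by Fact 1 costs at most $C_0\sqrt m/q\le1/(88\sqrt m)$.

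(b) Split the coordinates into sets $Q$ and $Q'$. For sign vectors $x,x'$ on $Q$ and $u$ on $Q'$, take the centers
$$(x,u),\quad(-x,u),\quad(x',-u),\quad(-x',-u).$$
Let $X,X',U$ be the unnormalized inner products of the corresponding parts of a row with $x,x',u$. The largest unnormalized inner product of this row with a center is
$$\max\{|X|+U,\ |X'|-U\}\ \ge\ \max\Big\{|U|,\ \frac{|X|+|X'|}2\Big\}.$$
We must make this at least $t=\eta\sqrt q$. If $t\le1$, it suffices to take $|Q'|=1$.

Otherwise, take $|Q'|=\lfloor q/2\rfloor$ and choose $u$ at random. The variable $U$ takes at most $t+1$ values in $[-t,t]$, each with probability at most $|Q'|^{-1/2}\le2/\sqrt q$. Hence $\Pr[|U|\le t]\le4\eta$. Fix $u$ for which the number $m'$ of rows with $|U|\le t$ is at most $4\eta q\le|Q|/C_1$.

If $m'>0$, apply Lemma 3 to these rows restricted to $Q$. Round the real and imaginary parts of the resulting vector to $x$ and $x'$. Each of these rows then satisfies
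$$|X|+|X'|\ge\frac{|Q|}{22\sqrt{m'}}-2C_0\sqrt{m'}\ge\frac{|Q|}{44\sqrt{m'}}\ge\frac{\sqrt{C_1|Q|}}{44}\ge2t .\qquad∎$$

**Theorem 1.** *There is an absolute constant $C$ for which the following hold.*

1. *If $4\le\ell\le p\le q$, or if $3\le\ell\le p$ and $q\ge Cp$, then $\Delta(p,q,\ell)=\Theta(q\sqrt{\ell/p})$.*
2. *If $p>q$ and $C\ln^2(2p/q)\le\ell\le\min\{p,2^q\}$, then $\Delta(p,q,\ell)=\Theta(q\sqrt{\ell/p}+\sqrt{q\ln\ell})$.*

*Proof.* The upper bounds follow from (1) and $\mu_m\le\sqrt m$. In part 1 we also use $\sqrt{q\ln(e\ell)}\le\sqrt{q\ell}\le q\sqrt{\ell/p}$.

For the lower bounds, divide the rows into $\lfloor\ell/3\rfloor\ge\ell/5$ groups of at most $10p/\ell$ rows each. If $q\ge10C_1p/\ell$, then Lemma 4(a) applies to every group and gives gain $\Omega(q\sqrt{\ell/p})$. This covers the case $q\ge Cp$. If instead $q<10C_1p/\ell$, then
$$q\sqrt{\ell/p}\le\sqrt{10C_1q}.\tag{2}$$
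When $\ell\ge4$ and $p\le q$, Lemma 4(b) gives gain $\Omega(\sqrt q)$. This completes part 1.

For part 2, the grouping argument and (2) leave only the bound $\Omega(\sqrt{q\ln\ell})$ to prove. Put $d=\lfloor\frac12\log_{24}\ell\rfloor$. For large $C$ we have $1\le d\le q$. Divide the coordinates into $d$ blocks of size at least $q/(2d)$.

By the Paley–Zygmund inequality, a sum of $N$ random signs is at least $\sqrt{N/2}$ with probability at least $1/24$. Apply this in every block. It follows that a random center serves a given row at level $\frac12\sqrt{d/q}$ with probability at least $24^{-d}\ge\ell^{-1/2}$.

Hence some $\lfloor\ell/2\rfloor$ centers leave at most $pe^{-\sqrt\ell/3}\le q$ rows unserved. If at most $\lceil\ell/2\rceil$ rows remain, each becomes its own center. Otherwise, by part 1, the other $\lceil\ell/2\rceil$ centers cover them with gain $\Omega(\sqrt{q\ell})$. ∎

## 5 One center close to many rows

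Fix rows $a_1,\dots,a_p$, an integer $m\ge2$ and a number $\delta\in(0,1)$. Let $I$ be a uniformly random row index. The operator
$$u\mapsto\mathbb E\,\langle a_I,u\rangle\, a_I$$
on $\mathbb R^q$ is positive semidefinite and has trace $1$. Let $V$ be the span of its eigenvectors with eigenvalue above $\delta/m$. Write $a_i=v_i+b_i$ with $v_i\in V$ and $b_i\perp V$. Then $\|v_i\|,\|b_i\|\le1$, and
$$\dim V\le\frac m\delta,\qquad \mathbb E\langle b_I,u\rangle^2\le\frac\delta m\|u\|^2\quad\text{for all }u\in\mathbb R^q.\tag{3}$$
We use one of two procedures, depending on whether $\mathbb E\|v_I\|^2$ exceeds $\delta$.

### 5.1 A large projection

> **procedure** *CENTER-Gauss*
>
> *Input:* An orthonormal basis $e_1,\dots,e_d$ of $V$, and $D=8m/\delta^2$.
>
> *Output:* A random vector $y\in[-1,1]^q$.
>
> 1. Draw independent standard Gaussians $Z_1,\dots,Z_d$, and set $g=D^{-1/2}\sum_jZ_je_j$.
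> 2. Let $\sigma_k^2=\operatorname{Var}g_k$ and $J=\{k:\sigma_k^2\le1\}$.
> 3. Set $y_k=e^{(\sigma_k^2-1)/2}\sin g_k$ for $k\in J$, and $y_k=0$ for $k\notin J$.

**Lemma 5.** *Suppose that $\mathbb E\|v_I\|^2>\delta$ and $m\ge12800/\delta^4$. Put $s=80/\delta^2$. Then some output of CENTER-Gauss serves at least $\frac\delta4e^{-s^2}p$ rows at level $1/\sqrt m$.*

*Proof.* At least $\delta p/2$ rows satisfy $\|v_i\|^2\ge\delta/2$. It suffices to show that each of them is served with probability at least $e^{-s^2}/2$. Fix such a row $a_i$.

The average of $\sigma_k^2$ over $k$ is $d/D\le\delta/8$, so at most $\delta q/8$ coordinates lie outside $J$. By the Cauchy–Schwarz inequality,
$$\frac1q\sum_{k\in J}a_{ik}v_{ik}\ge\|v_i\|^2-\|v_i\|\sqrt{\delta/8}\ge\frac\delta4 .$$

Let $\xi=(\langle a_i,e_j\rangle)_{j\le d}$, a vector of Euclidean length at most $1$. Write $\Pr'$ and $\mathbb E'$ for the distribution in which $(Z_1,\dots,Z_d)$ is shifted by $s\xi$. This shifts $g$ by $sv_i/\sqrt D$.

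We have $\mathbb E\sin(\sigma Z+t)=e^{-\sigma^2/2}\sin t$ and $|\sin t-t|\le t^2/2$. The assumption on $m$ gives $s/\sqrt D\le\delta/4$. Consequently,
$$
\begin{aligned}
\mathbb E'\langle a_i,y\rangle
&=\frac{e^{-1/2}}q\sum_{k\in J}a_{ik}\sin\frac{sv_{ik}}{\sqrt D}
\ \ge\ e^{-1/2}\Big(\frac{s\delta}{4\sqrt D}-\frac{s^2}{2D}\Big)\\
&\ge\frac{s\delta}{16\sqrt D}=\frac5{\delta\sqrt D}\ \ge\ \frac1{\sqrt m}+\frac2{\sqrt D}.
\end{aligned}
$$

Step 3 is 1-Lipschitz in each coordinate. Hence $\langle a_i,y\rangle$ is a $D^{-1/2}$-Lipschitz function of $(Z_1,\dots,Z_d)$. Let $E$ be the event $\langle a_i,y\rangle\ge1/\sqrt m$. Fact 2(c) and Chebyshev's inequality give $\Pr'[E]\ge3/4$.

The density of the shifted distribution with respect to the original one has second moment at most $e^{s^2}$. By the Cauchy–Schwarz inequality, $(3/4)^2\le e^{s^2}\Pr[E]$, as required. ∎

### 5.2 A small projection

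Fix $\epsilon\in(0,1/2]$, and let $\phi(t)=\tanh(Rt)$. Integration by parts gives
$$\gamma:=\mathbb E\phi'(Z)=\mathbb E\,Z\phi(Z),$$
which increases to $\mathbb E|Z|=\sqrt{2/\pi}$ as $R\to\infty$. Choose $R$ so that $\gamma\ge(1-\epsilon/2)\sqrt{2/\pi}$. In particular, $1/2<\gamma<1$.

Let $M\ge1$ bound the absolute values of the first four derivatives of $\phi$, and set
$$\delta=\Big(\frac{\epsilon^2}{800M^2}\Big)^2.\tag{4}$$
All these constants depend only on $\epsilon$. Throughout this subsection we assume that
$$\mathbb E\|v_I\|^2\le\delta\qquad\text{and}\qquad m\ge1/\delta .\tag{5}$$

> **procedure** *CENTER-Vote*
>
> *Input:* The vectors $b_1,\dots,b_p$ and the sample size $m$.
>
> *Output:* A random vector $y\in[-1,1]^q$.
>
> 1. Let $I_1,\dots,I_m$ be independent uniformly random row indices.
> 2. Fix a nonrandom $t\in\mathbb R^q$ such that $w=t+m^{-1/2}\sum_{j=2}^mb_{I_j}$ satisfies $\mathbb E\phi(w_k)=0$ for all $k$.
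> 3. Set $y=\phi\big(t+m^{-1/2}\sum_{j=1}^mb_{I_j}\big)$.

The vector $t$ exists by the intermediate value theorem, applied in each coordinate. The vector $w$ is the vote with the first sampled row left out. We first bound its fluctuations.

**Lemma 6.** *For $f\in\{\phi,\phi'\}$ and every fixed sign vector $u$,*
$$\operatorname{Var}\langle u,f(w)\rangle\le18M^2\delta/m .$$

*Proof.* Fix $j\ge2$, and write $a,b,v$ for $a_{I_j},b_{I_j},v_{I_j}$. The vector $r=w-b/\sqrt m$ is independent of $I_j$. Define
$$H_k(\tau)=f(r_k+\tau/\sqrt m)-f(r_k)-f'(r_k)\tau/\sqrt m .$$
Since $a_k=\pm1$, Taylor's formula gives
$$\Big|H_k(a_k)-\frac{f''(r_k)}{2m}\Big|\le \frac M{m^{3/2}} .$$
Also $|H_k'(\tau)|\le M|\tau|/m$, and therefore
$$|H_k(b_k)-H_k(a_k)|\le\frac Mm|v_k|(1+|v_k|).$$
The average of the last bound over $k$ is at most $2M\|v\|/m$.

Put $G_j=\langle u,f(r)+f''(r)/(2m)\rangle$, which does not depend on $I_j$. The two estimates give
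$$|\langle u,f(w)\rangle-G_j|\le\frac{|\langle b,uf'(r)\rangle|}{\sqrt m}+\frac{2M\|v\|}m+\frac M{m^{3/2}} .$$
Apply (3) conditionally on $r$, and use (5). The second moment of the left side is at most
$$3\Big(\frac{M^2\delta}{m^2}+\frac{4M^2\delta}{m^2}+\frac{M^2}{m^3}\Big)\le\frac{18M^2\delta}{m^2}.$$
Fact 2(b) completes the proof. ∎

The response of the vote to one additional row is measured by
$$\chi=\frac1q\sum_k\phi'(w_k).$$

**Lemma 7.** $\mathbb E\chi\ge\gamma-85M^2\sqrt\delta$.

*Proof.* Let $\bar a,\bar b,\bar v$ be the means of $a_I,b_I,v_I$. By (3), $\|\bar b\|^4\le\mathbb E\langle b_I,\bar b\rangle^2\le\delta\|\bar b\|^2$. Hence
$$\|\bar a\|^2=\|\bar v\|^2+\|\bar b\|^2\le2\delta .$$

Put $c_k=\mathbb Ew_k$. Then $w_k=c_k+X_k-Y_k$, where
$$X_k=\frac1{\sqrt m}\sum_{j=2}^m(a_{I_jk}-\bar a_k),\qquad Y_k=\frac1{\sqrt m}\sum_{j=2}^m(v_{I_jk}-\bar v_k).$$
We have $\mathbb E|Y_k|\le(\mathbb Ev_{Ik}^2)^{1/2}$. The standard deviation $\sigma$ of $X_k$ satisfies $0\le1-\sigma\le1-\sigma^2\le\bar a_k^2+1/m$.

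Now drop $Y_k$, apply Fact 3, and replace $\sigma Z$ by $Z$. For $f\in\{\phi,\phi'\}$, this gives
$$|\mathbb Ef(w_k)-\mathbb Ef(c_k+Z)|\le\rho_k:=M\Big((\mathbb Ev_{Ik}^2)^{1/2}+\frac1{\sqrt m}+\bar a_k^2+\frac1m\Big).\tag{6}$$
The average of $\rho_k$ over $k$ is at most $5M\sqrt\delta$.

Let $\psi(c)=\mathbb E\phi(c+Z)$. This function is odd and increasing, with $\psi'(0)=\gamma$ and $|\psi''|\le M$. We claim that
$$\psi'(c)\ge\gamma-16M|\psi(c)|\qquad\text{for all }c.\tag{7}$$
On the interval $|c|\le1/(4M)$ we have $\psi'\ge1/4$. There $|\psi(c)|\ge|c|/4$, and (7) follows from $\psi'(c)\ge\gamma-M|c|$. Outside this interval $|\psi(c)|\ge1/(16M)$, so the right side of (7) is negative.

By the choice of $t$, inequality (6) with $f=\phi$ gives $|\psi(c_k)|\le\rho_k$. Inequality (6) with $f=\phi'$, together with (7), then gives $\mathbb E\phi'(w_k)\ge\gamma-17M\rho_k$. Averaging over $k$ proves the lemma. ∎

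**Lemma 8.** *If (5) holds and $p\ge2m/\epsilon$, then some output of CENTER-Vote serves at least $(1-\epsilon)m$ rows at level $(1-\epsilon)\sqrt{2/(\pi m)}$.*

*Proof.* Write $a,b,v$ for $a_{I_1},b_{I_1},v_{I_1}$. Then $y=\phi(w+b/\sqrt m)$ and $a_kb_k=1-a_kv_k$. Taylor's formula gives
$$\sqrt m\,\langle a,y\rangle\ge\sqrt m\,\langle a,\phi(w)\rangle+\chi-M\|v\|-\frac M{2\sqrt m}.$$
By Lemma 7, the right side is at least $\gamma-W$, where
$$W=\sqrt m\,|\langle a,\phi(w)\rangle|+|\chi-\mathbb E\chi|+85M^2\sqrt\delta+M\|v\|+\frac M{2\sqrt m}.$$

The row $a$ is independent of $w$, and $\mathbb E\phi(w)=0$. Hence Lemma 6 bounds the expectation of each of the first two terms by $M\sqrt{18\delta}$. By (4) and (5),
$$\mathbb EW\le100M^2\sqrt\delta=\epsilon^2/8 .$$
Thus $W\le\epsilon/4$ with probability at least $1-\epsilon/2$. In that event $a$ is served at the required level, because $\gamma-\epsilon/4\ge(1-\epsilon)\sqrt{2/\pi}$.

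The vector $y$ is symmetric in $I_1,\dots,I_m$, so the same probability bound holds for each sampled row. Each index $I_j$ repeats an earlier index with probability at most $m/p\le\epsilon/2$. The expected number of distinct indices of served rows is therefore at least $(1-\epsilon)m$. ∎

### 5.3 A Plotkin-type bound with linear code size

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $K$ with the following property. If $m\ge K$, $p\ge Km$ and $q\ge1$, then among any $p$ points of $\{0,1\}^q$ there are $m$ in a Hamming ball of radius*
$$\Big(\frac12-\frac{1-\epsilon}{\sqrt{2\pi m}}\Big)q .$$

*Proof.* We first prove a weaker claim. For $\epsilon\le1/2$ and sufficiently large $K$, some sign vector serves at least $(1-\epsilon)m$ rows at level $(1-2\epsilon)\sqrt{2/(\pi m)}$. Put $K_1=2C_0/\epsilon$.

Suppose that $q\ge K_1m$, and choose $\delta$ by (4). For large $K$, either Lemma 5 or Lemma 8 gives a vector in $[-1,1]^q$ that serves $\lceil(1-\epsilon)m\rceil$ rows at level $(1-\epsilon)\sqrt{2/(\pi m)}$. Apply Fact 1 to these rows only. The loss is at most
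$$\frac{C_0\sqrt m}q\le\frac{\epsilon}{2\sqrt m}\le\epsilon\sqrt{\frac2{\pi m}} .$$

Suppose now that $q<K_1m$, so that $1/\sqrt m\le\min\{1,\sqrt{K_1/q}\}$. Consider the probability that a random sign vector serves a given row at level $\min\{1,\sqrt{K_1/q}\}$. It is positive for each $q$, and by the central limit theorem it tends to $\Pr[Z\ge\sqrt{K_1}]>0$. It is therefore at least some $\kappa>0$ depending only on $\epsilon$. For $K\ge1/\kappa$, some sign vector serves $m$ rows at level $1/\sqrt m$. This proves the claim.

To obtain the theorem, apply the claim with $\epsilon/5$ in place of $\epsilon$, and with $m'=\lceil m/(1-\epsilon/5)\rceil\le2m$ in place of $m$. At least $m$ rows are served, and $(1-2\epsilon/5)\sqrt{m/m'}\ge1-\epsilon$ for large $m$. ∎

The factor $1-\epsilon$ cannot be replaced by $1+\epsilon$, whatever the value of $K$. This follows from Lemma 1 by fixing a large $m$, taking $p=\lceil Km\rceil$, and letting $q$ grow.

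## 6 The asymptotically optimal radius

**Theorem 3.**

1. *For every $\epsilon\in(0,1)$ there is $K$ such that, for $K\le m\le q$, the rows of every $p\times q$ 0-1 matrix can be covered by at most $p/m+K$ balls of radius $q/2-(1-\epsilon)q/\sqrt{2\pi m}$.*
2. *If $\ell\to\infty$, $p/\ell\to\infty$ and $q\ell/(p\ln\ell)\to\infty$, then*
$$\max_{A\in\{0,1\}^{p\times q}}\lambda(A,\ell,row)=\frac q2-(1+o(1))\,q\sqrt{\frac{\ell}{2\pi p}} .$$
*A uniformly random matrix has a radius of this form with probability $1-o(1)$.*

*Proof.* For part 1, let $K_0$ be the constant of Theorem 2. While at least $K_0m$ rows remain, use that theorem to cover $m$ of them with one ball, and remove those rows. This takes at most $p/m$ balls.

Put $m_0=\lfloor m/(88C_1)\rfloor$, which is at least $m/(176C_1)$ when $K$ is large. Divide the remaining rows into at most $176C_1K_0+1$ groups of at most $m_0$ rows each. Since $C_1m_0\le q$, Lemma 4(a) serves each group with three centers at level at least $1/(88\sqrt{m_0})\ge1/\sqrt m$. The number of these additional centers is bounded in terms of $\epsilon$ alone.

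For part 2, fix $\epsilon$, take $K$ from part 1, and let
$$m=\lceil p/(\ell-K)\rceil=(1+o(1))\,p/\ell .$$
Eventually $K\le m\le q$ and $p/m+K\le\ell$. Part 1 then gives
$$\Delta(p,q,\ell)\ge(1-\epsilon-o(1))\,q\sqrt{\ell/(2\pi p)},$$
and $\epsilon$ is arbitrary.

Conversely, apply Lemma 1 with $m=\lceil p/\ell\rceil\to\infty$. We have $\mu_m\sim\sqrt{2m/\pi}$, and by assumption $\sqrt{q\ln(e\ell)}=o(q\sqrt{\ell/p})$. Thus a random matrix has gain at most $(1+o(1))\,q\sqrt{\ell/(2\pi p)}$ with probability $1-o(1)$. ∎

For $p=q=n$, the third condition in part 2 follows from the first. This gives the formula stated in the abstract.

## 7 Potential extensions

For square matrices, we have not determined the order of the gain with three centers. Our bounds give only $0\le\Delta(n,n,3)=O(\sqrt n)$. The rounding loss in Lemma 4(a) has the same order as the gain when $p=q$, and our way around it requires a fourth center. Theorem 1 also leaves open the case of matrices with many more rows than columns and very few centers.

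The constant $K$ in Theorem 2 is very large, mainly because of the change of measure in Lemma 5. It would be interesting to know whether a polynomial in $1/\epsilon$ suffices.

Finally, we have not analyzed the cost of constructing the centers. The clustering step in [12] takes $O(pq\ell)$ time. We do not know whether the radius of Theorem 3 can be attained within a comparable time bound.
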